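# The Sample Complexity of Learning to Reason

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Learning to Reason framework of Khardon and Roth, an agent sees random examples from a world $W\in\mathcal F$ and must then decide whether $W\models\alpha$, for all fair queries $\alpha\in\mathcal Q$. We ask how many examples this takes, and determine the answer up to universal constant factors for every pair $(\mathcal F,\mathcal Q)$. One rule always attains it: accept a query if some world containing the positive examples entails it.

The answer depends on the entailment relation between the two classes, and can be exponentially smaller than the cost of learning either class. It can also be exponentially smaller than the cost of first learning a theory and then deducing from it, in any representation language. For propositional problems, polynomially many examples suffice exactly when all entailments have interpolants of polynomial description length, and further oracles do not move this boundary. We also give polynomial time cases and a computational barrier.

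Additional Key Words and Phrases: Computational learning, credulous reasoning, ε-nets, interpolation, partial concept classes

## 1. Introduction

Imagine an apprentice who watches a workshop for a fixed number of days and is then examined on its rules. He must affirm every rule that can never be broken there, and deny every rule that is broken often. He knows which kinds of workshop exist and which kinds of question may be asked. How long does the apprenticeship have to be?

This is PAC Learning to Reason (L2R), as defined by Khardon and Roth [1997]. They offered two general methods. One stores about $(\ln|\mathcal Q|)/\epsilon$ examples and tests each query on them, ignoring what is known about the world. The other learns the world from below and deduces from the hypothesis, ignoring what is known about the queries. They did not determine how many examples are necessary, or whether the two kinds of knowledge can be combined. We answer both questions.

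### 1.1. Overview of the Paper

Say that a subset $J$ of a finite set $Z$ is *excludable* if, for some entailment $W\models\alpha$, the points of $J$ falsify $\alpha$ and the remaining points of $Z$ satisfy $W$. Let $d$ be the largest size of a set all of whose subsets are excludable. Let $\tau(\epsilon)$ be the largest number of excludable subsets of size at most $d$ in a set of at most $d/\epsilon$ points. Our main result is the following.

—For every nontrivial pair $(\mathcal F,\mathcal Q)$, the number of examples needed for accuracy $\epsilon$ and confidence $\delta$ is
$$\Theta\left(\frac{\log\tau(\epsilon)+\log(1/\delta)}{\epsilon}\right),$$
with universal constants. The *credulous* reasoner attains this bound.

The main difficulty is in the lower bound. A large family of excludable sets may consist of near copies of a few sets, and a reasoner need not tell near copies apart. We construct a distribution that separates them, by making the weight of each element proportional to the information it carries.

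We then develop three consequences.

—If $\mathcal Q$ is closed under conjunction, an agent that commits to a theory before seeing the queries needs a number of examples governed by a different parameter, the star number. For DNF worlds and Horn queries this number is exponential, while $d$ is polynomial.

—Over $\{0,1\}^n$, L2R is possible with polynomially many bits from any interface if and only if it is possible with polynomially many examples. This holds exactly when entailment has polynomial communication complexity.

—Credulous reasoning is efficient in cases that the two earlier methods cannot handle. On the other hand, an efficient reasoner for CNF queries of unrestricted length yields an efficient algorithm for Learning to Classify (L2C).

Except in Section 7, the results concern information and place no bound on running time.

### 1.2. Comparison with Related Work

We treat an entailment as a partial concept in the sense of Alon et al. [2021], and $d$ is the VC dimension of the resulting class. Bourneuf et al. [2025] extended the ε-net theorem of Haussler and Welzl [1987] to partial concepts; see also Alon et al. [2026]. Once this translation is made, their theorem implies that finite $d$ suffices for L2R. Our contribution is a bound that is tight for each individual problem and holds against every reasoner.

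When $\mathcal F$ contains all functions, our theorem gives the number of random points needed for an ε-net of a given set system under the worst distribution. Even in this case we know of no earlier formula that is tight for every set system. Komlós et al. [1992] give lower bounds for particular systems. For the closely related problem of the worst consistent learner, Hanneke [2016] gives bounds in terms of the VC dimension and the star number, and Zhivotovskiy and Hanneke [2018] give upper bounds through local packing numbers. Section 3 shows that the first two parameters do not determine the answer. The count $\tau$ is a form of shallow-cell complexity [Chan et al. 2012], which has been used to construct small nets.

Theorem 5.1 extends the characterization of learning with one-sided error [Natarajan 1987; Kivinen 1995], which is the case of unrestricted queries. Hanneke et al. [2026] treat that model with membership queries. Implicit and query-driven learning [Juba 2013; Ge and Juba 2026] also postpone learning until a query arrives, with guarantees for one query at a time and from partial examples. The mutual VC dimension of Hu and Peale [2023] involves two classes but no entailment between them. Kane et al. [2019] relate learning to communication problems close to the one in Section 6.

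Section 2 gives the definitions, and Sections 3 and 4 prove the main theorem. Section 5 studies reasoners that commit to a theory, Section 6 interpolation, and Section 7 running time.

## 2. Preliminaries

The instance space $X$ is countable; the main case is $\{0,1\}^n$. A Boolean function is identified with its set of models. We assume that $\mathcal Q$ contains the constant *true*, which costs a reasoner nothing. Throughout, $0<\epsilon,\delta\le 1/16$, and $\log$ has base 2. We use two standard estimates: $1-x\ge 2^{-2x}$ for $0\le x\le1/2$, and a binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.

### 2.1. Reasoning from Examples

*Definition 2.1.1.* A set of accepted queries is *correct* for a world $W$ and a distribution $D$ if it contains every $\alpha\in\mathcal Q$ with $W\models\alpha$, and no $\alpha$ with $D(W\setminus\alpha)>\epsilon$.

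*Definition 2.1.2.* An $(\epsilon,\delta)$-*reasoner* receives independent examples $(x,W(x))$ with $x\sim D$, may toss coins, and outputs a set of accepted queries. For every $W\in\mathcal F$ and every $D$, this set must be correct with probability at least $1-\delta$. The least number of examples for which such a reasoner exists is $m(\epsilon,\delta)$.

This is Definition 3.2.2 of Khardon and Roth [1997], with the example oracle as interface and without the time bound. As in their one-time sampling, a single run must serve all fair queries.

The problem is *nontrivial* if there are $W,W'\in\mathcal F$ and $\alpha\in\mathcal Q$ such that $W\models\alpha$, $W'\not\models\alpha$, and $W'$ is not the complement of $W$. Otherwise, either all worlds entail the same queries or $\mathcal F$ consists of two complementary worlds, so one example suffices. We consider only nontrivial problems.

### 2.2. Entailments as Partial Concepts

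*Definition 2.2.1.* An *entailment* is a pair $(W,\alpha)\in\mathcal F\times\mathcal Q$ with $W\models\alpha$. It labels the points of $W$ by 1 and the points outside $\alpha$ by 0, and leaves the rest unlabeled. A subset $J$ of a finite set $Z$ is *excludable from $Z$* if some entailment labels $J$ by 0 and $Z\setminus J$ by 1.

*Definition 2.2.2.* A finite set $Z$ is *shattered* if all its subsets are excludable from it. It is a *star* if the empty set and all singletons are. The *entailment dimension* $d$ and the *star number* $\sigma$ are the suprema of the sizes of such sets. For finite $d$, let
$$\tau=\tau(\epsilon)=\max_{|Z|\le d/\epsilon}\ \bigl|\{J: J\text{ is excludable from }Z,\ |J|\le d\}\bigr|.$$

The star number is adapted from Hanneke and Yang [2015]. Nontriviality gives $d\ge1$. A shattered set is shattered in the usual sense by both classes, so $d\le\min(\mathrm{VC}(\mathcal F),\mathrm{VC}(\mathcal Q))$. Counting subsets gives
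$$2^d\le\tau(\epsilon)\le(e/\epsilon)^d.\tag{1}$$

We use the one-inclusion predictor of Haussler et al. [1994], as adapted to partial concepts by Alon et al. [2021].

FACT 2.2.3. *There is a rule assigning a function $h_L:X\to\{0,1\}$ to each finite multiset $L$ of labeled points, with the following property. If one entailment gives all the labels in $L$, then at most $d$ members $(z,y)$ of $L$ satisfy $h_{L-(z,y)}(z)\ne y$.*

## 3. Learning to Reason via Credulous Reasoning

The reasoner of Figure 1 never settles on one world. It may justify different answers by different worlds.

> **Algorithm Credulous**
>
> *Learning Phase:* Store the set $S$ of positive examples.
>
> *Reasoning Phase:* Accept $\alpha$ if and only if some $W'\in\mathcal F$ satisfies $S\subseteq W'$ and $W'\models\alpha$.

FIG. 1. The Algorithm *Credulous*.

THEOREM 3.1. *If $d$ is infinite, then $m(\epsilon,\delta)$ is infinite. Otherwise*
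$$m(\epsilon,\delta)=\Theta\left(\frac{\log\tau(\epsilon)+\log(1/\delta)}{\epsilon}\right),$$
*with constants independent of $\mathcal F,\mathcal Q,\epsilon,\delta$. The upper bound is attained by Credulous.*

Since $\tau\le|\mathcal Q|$, the theorem recovers the sampling bound of Khardon and Roth up to a constant. Since $d\le\mathrm{VC}(\mathcal F)$, it also shows that every class of finite VC dimension supports L2R for arbitrary queries, whether or not it can be learned from below.

To see why $\tau$ is needed, let $X$ be infinite, let $\mathcal F$ contain all functions, and fix $\delta$. If the queries are the complements of all sets of size at most $d$, the complexity is $\Theta(d\log(1/\epsilon)/\epsilon)$. If they are the complements of singletons and of subsets of one fixed $d$-set, it is $\Theta((d+\log(1/\epsilon))/\epsilon)$. Both problems have dimension $d$ and infinite star number.

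*Credulous* accepts every entailed query, because the true world is a candidate for $W'$. The next lemma therefore proves the upper bound.

LEMMA 3.2. *Let $W\subseteq X$ be any set and $D$ any distribution. Given $O((\log\tau+\log(1/\delta))/\epsilon)$ examples, with probability at least $1-\delta$, Credulous accepts no $\alpha$ with $D(W\setminus\alpha)>\epsilon$.*

PROOF. Suppose first that $D(W)=1$. Put $q=8d$, $t=\lceil16d/\epsilon\rceil$ and $N=\lfloor d/\epsilon\rfloor$. Split the sample $S$ into its first $t$ points $T$ and its remaining $k$ points $V$. Call $S$ *bad* if some entailment $(W',\alpha)$ has $S\subseteq W'$ and $D(\neg\alpha)>\epsilon$. Fix one such entailment for each bad multiset, and let $\mu$ be the probability that $S$ is bad.

For the analysis, draw a sequence $J$ of $q$ further points from $D$. Let $h$ be the function of Fact 2.2.3 for $T$ labeled 1 and $J$ labeled 0. Let $E$ be the event that

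(i) some entailment labels $T$ by 1 and $J$ by 0;

(ii) $D(h=0)\ge\epsilon/2$; and

(iii) $h$ is 0 on at most $\epsilon k/4$ points of $V$.

We estimate $\Pr[E]$ from both sides.

Condition on a bad multiset $S$, with its entailment $(W',\alpha)$. Condition also on $J\subseteq\neg\alpha$, which has probability more than $\epsilon^q$. Then (i) holds, the order of $S$ is uniformly random, and the points of $J$ are independent draws from $D(\cdot\mid\neg\alpha)$.

A further draw $z$ from $D(\cdot\mid\neg\alpha)$ is exchangeable with the points of $J$. Fact 2.2.3 gives $\Pr[h(z)=1]\le d/(q+1)<1/8$. By Markov's inequality, $D(h=1\mid\neg\alpha)\le1/2$ except with probability $1/4$, and then (ii) holds.

Similarly, each $v\in V$ is exchangeable with the points of $T$, so $\Pr[h(v)=0]\le d/(t+1)<\epsilon/16$. Thus (iii) fails with probability at most $1/4$. Hence
$$\Pr[E]\ge\mu\epsilon^q/2.\tag{2}$$

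Now remove the conditioning. Form eight disjoint groups, each with $d$ points of $J$ and $N-d$ points of $T$. A group consists of $N$ independent draws from $D$. Among its $\binom Nd$ sets of $d$ positions, at most $\tau$ can be labeled 0 by an entailment that labels the other positions 1. By symmetry, the positions from $J$ form such a set with probability at most $\tau/\binom Nd\le\tau(2\epsilon)^d$.

The groups are independent, so (i) has probability at most $\tau^8(2\epsilon)^q$. Given $T$ and $J$ satisfying (ii), event (iii) has probability at most $e^{-\epsilon k/16}$. Together with (1) and (2), this gives
$$\mu\le2\cdot2^{8d}\tau^8e^{-\epsilon k/16}\le2\tau^{16}e^{-\epsilon k/16}.$$
So $\mu\le\delta/2$ for a sample size $t+k$ of the stated order.

For general $D$ we may assume $D(W)>\epsilon$, since otherwise there is nothing to prove. An additional initial block of $\lceil\ln(2/\delta)/\epsilon\rceil$ examples contains a positive point $x_0$, except with probability $\delta/2$. Replace every later negative example by $x_0$. This produces an independent sample from a distribution $D'$ with $D'(W)=1$ and $D'(\neg\alpha)\ge D(W\setminus\alpha)$ for all $\alpha$. Every query accepted on the original sample is accepted on the new one, and the first case applies. □

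## 4. The Limits of Learning to Reason

We prove three lower bounds, in terms of $\delta$, $d$ and $\tau$. The first two follow the familiar pattern for PAC learning.

### 4.1. Confidence and Dimension

LEMMA 4.1.1. $m(\epsilon,\delta)\ge\log(1/\delta)/(6\epsilon)$.

PROOF. Take $W,W',\alpha$ as in the definition of nontriviality. Choose $x\in W'\setminus\alpha$, and a point $y$ on which $W$ and $W'$ agree. A sample of $m$ copies of $y$ could come from $W$ and a point mass, so on it the reasoner accepts $\alpha$ with probability at least $1-\delta$.

Now let the world be $W'$, with mass $2\epsilon$ on $x$ and the rest on $y$. Accepting $\alpha$ is then an error, so $(1-\delta)(1-2\epsilon)^m\le\delta$. This gives $4\epsilon m\ge\log(1/\delta)-1$, which implies the claim. □

For the second bound we let the reasoner receive $b$ bits of *advice*, which may depend arbitrarily on $W$, $D$, its examples and its coins. Advice covers the replies of membership, equivalence and entailment oracles during the grace period.

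LEMMA 4.1.2. *Suppose $d\ge2r+1$, where $r\ge1$. An $(\epsilon,\delta)$-reasoner with $m$ examples and $b$ bits of advice has $m>r/(32\epsilon)$ or $b\ge r/12-2$.*

PROOF. Take a shattered set consisting of a point $z_0$ and $r$ pairs. A string $\theta\in\{0,1\}^r$ selects one point from each pair. Let $(W_\theta,\alpha_\theta)$ label $z_0$ and the selected points by 1, and the other points by 0. Let $D_\theta$ put mass $8\epsilon/r$ on each selected point and the rest on $z_0$.

A correct output accepts $\alpha_\theta$, and rejects $\alpha_{\theta'}$ whenever $\theta'$ is at Hamming distance more than $r/8$ from $\theta$. The lexicographically first string whose query is accepted is therefore within $r/8$ of $\theta$.

Choose $\theta$ uniformly and suppose $m\le r/(32\epsilon)$. By Markov's inequality, with probability at least $1/2$ the sample misses $u\ge r/2$ pairs. Given such a sample and the coins, the corresponding $u$ bits of $\theta$ are uniform. Each of the $2^b$ advice strings determines one estimate of $\theta$. By Hoeffding's inequality, that estimate is within $r/8\le u/4$ of $\theta$ with probability at most $e^{-u/8}$. Thus $1-\delta\le1/2+2^be^{-r/16}$, and so $b\ge r/12-2$. □

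### 4.2. Weighting by Information

The next lemma turns any large family of small sets into a large family with few near copies. For a weight function $w$, write $w(A)=\sum_{z\in A}w(z)$.

LEMMA 4.2.1. *Let $\mathcal J$ be a nonempty family of $q$-element subsets of a finite set $Z$, and let $H=\log|\mathcal J|$. There are positive integer weights $w$ on $Z$ and a subfamily $\mathcal K\subseteq\mathcal J$ such that:*

(a) *$w(Z)\le16|Z|$, and $w(J)\le H+q$ for every $J\in\mathcal K$;*

(b) *$|\mathcal K|\ge2^{3H/4-3q-1}$;*

(c) *for each $J_0\in\mathcal K$, at most $2^{H/4+2q}$ sets $J\in\mathcal K$ have $w(J\setminus J_0)\le H/4$.*

PROOF. Order $Z$, and write each $J\in\mathcal J$ as an increasing sequence $e_1,\dots,e_q$. Among the members of $\mathcal J$ that begin with $e_1,\dots,e_{i-1}$, let $p_i(J)$ be the fraction that continue with $e_i$. Then $\prod_ip_i(J)=2^{-H}$. Put
$$\ell_i(J)=1+\lfloor\log(1/p_i(J))\rfloor,$$
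so that $p_i(J)\ge2^{-\ell_i(J)}$ and $\sum_i(\ell_i(J)-1)\le H$.

We would like $e_i$ to have weight $\ell_i(J)$, but different sets ask for different weights at the same point. We therefore choose the weights independently at random, with
$$\Pr[w(z)=j]=(1-\lambda)\lambda^{j-1}\quad(j\ge1),\qquad\lambda=2^{-1/4}.$$
Here $1-\lambda>1/7$, so the mean weight is less than 7. Say that $J$ *matches* if $w(e_i)=\ell_i(J)$ for all $i$.

A given $J$ matches with probability at least $2^{-3q-H/4}$, and then $w(J)\le H+q\le2|Z|$. Independently of this, $w(Z\setminus J)\le14|Z|$ with probability at least $1/2$. Summing over $J$ shows that some $w$ with $w(Z)\le16|Z|$ has at least $2^{3H/4-3q-1}$ matching sets. Let $\mathcal K$ be the family of these sets. This proves (a) and (b).

For (c), classify the sets $J\in\mathcal K$ by the intersection $Y=J\cap J_0$ and by the set $I$ of positions that $Y$ occupies in $J$. There are at most $4^q$ classes. Fix one, and generate a random sequence from left to right as follows. At the positions in $I$, write the elements of $Y$ in order. At any other position, copy the next element of a uniformly random member of $\mathcal J$ that begins with the current prefix, and abort if there is none.

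Each $J$ in the class is generated with probability
$$\prod_{i\notin I}p_i(J)\ge2^{-w(J\setminus J_0)}.$$
These probabilities sum to at most 1. So at most $2^{H/4}$ sets in the class have $w(J\setminus J_0)\le H/4$. □

### 4.3. The Matching Lower Bound

LEMMA 4.3.1. *If $d$ is finite and $\log\tau\ge66d$, then $m(\epsilon,\delta)\ge(\log\tau)/(32\epsilon)$.*

PROOF. Let $Z$ attain $\tau$, and consider its excludable subsets of size at most $d$. Since $|Z|\ge\log\tau\ge2d$, some point $z_0$ lies in at most half of them. Discard those, and among the rest keep the sets of the most frequent size $q\le d$. The resulting family $\mathcal J$ has at least $\tau/(2d+2)$ members, so
$$H=\log|\mathcal J|\ge\log\tau-2d\ge64d.$$

Apply Lemma 4.2.1 to $\mathcal J$ on $Z\setminus\{z_0\}$, and put $P(z)=4\epsilon w(z)/H$ there. The total mass is at most $64\epsilon|Z|/H\le1$. Place the remaining mass on $z_0$.

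For $J\in\mathcal K$, let $(W_J,\alpha_J)$ be an entailment that excludes $J$ from $Z$, and let $P_J$ be $P$ conditioned on $Z\setminus J$. This distribution is supported in $W_J$. By (a), $P(J)\le5\epsilon$.

Give the reasoner $m$ points drawn from $P$, all labeled positive. Call the run *good for $J$* if no point falls in $J$ and the output is correct for $(W_J,P_J)$. Conditioned on avoiding $J$, the points are an ordinary sample for $(W_J,P_J)$. The run is therefore good for $J$ with probability at least
$$(1-\delta)(1-5\epsilon)^m\ge2^{-10\epsilon m-1}.$$

Suppose that one run is good for both $J_0$ and $J$. Correctness for $J$ means that $\alpha_J$ is accepted. Correctness for $J_0$ then forces
$$P(J\setminus J_0)\le P_{J_0}(W_{J_0}\setminus\alpha_J)\le\epsilon,$$
that is, $w(J\setminus J_0)\le H/4$. By (c), no run is good for more than $2^{H/4+2q}$ sets. Taking expectations and using (b),
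$$2^{3H/4-3q-1}\cdot2^{-10\epsilon m-1}\le2^{H/4+2q}.$$
Hence $10\epsilon m\ge H/2-5q-2\ge H/3$. The claim follows because $H\ge(32/33)\log\tau$. □

PROOF OF THEOREM 3.1. The upper bound is Lemma 3.2. If $d$ is infinite, Lemma 4.1.2 with $b=0$ applies for all large $r$, so no finite sample suffices.

For finite $d$ we have $m=\Omega(d/\epsilon)$, by Lemma 4.1.2 when $d\ge51$ and by Lemma 4.1.1 otherwise. This gives $m=\Omega((\log\tau)/\epsilon)$ when $\log\tau<66d$, and Lemma 4.3.1 covers the remaining case. Lemma 4.1.1 supplies the term in $\delta$. □

## 5. Learning to Reason without a Theory

Call a reasoner *two-stage* if it outputs a theory $h\subseteq X$, in any representation, and accepts exactly the queries that $h$ entails. The L2R algorithms of Khardon and Roth have this form, with $h$ a formula or a set of models. *Credulous* does not, since it may accept several queries and reject their conjunction. We now measure what this freedom is worth.

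THEOREM 5.1. *If $\sigma$ is finite, there is a two-stage $(\epsilon,\delta)$-reasoner using $O(\sigma\log(1/\delta)/\epsilon)$ examples. If $\mathcal Q$ is closed under conjunction, every two-stage $(\epsilon,\delta)$-reasoner needs at least $(\sigma-1)/(8\epsilon)$ examples.*

PROOF. Let $h$ be the conjunction of all queries accepted by *Credulous*. It entails every query that $W$ entails, so it is correct whenever $D(W\setminus h)\le\epsilon$.

Among $m+1$ examples, call a positive one *exposed* if it falsifies the theory built from the others. For each exposed example, some entailment labels it 0 and labels all the other positive examples 1. The exposed points are therefore distinct, and they form a star, with $(W,\mathit{true})$ excluding the empty set. By symmetry, the expectation of $D(W\setminus h)$ after $m$ examples is at most $\sigma/(m+1)$. A block of $\lceil2\sigma/\epsilon\rceil$ examples thus succeeds with probability at least $1/2$. Since $h$ grows with the sample, $\lceil\log(1/\delta)\rceil$ blocks suffice.

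For the lower bound, take a star $\{z_0,\dots,z_K\}$ and a world $W$ containing it. Let $(W_i,\alpha_i)$ exclude $\{z_i\}$ from the star. Let $D$ put mass $4\epsilon/K$ on each of $z_1,\dots,z_K$ and the rest on $z_0$.

The theory entails the conjunction of those $\alpha_i$ that it entails. If it is correct, it therefore entails at most $K/4$ of $\alpha_1,\dots,\alpha_K$. So some $\alpha_i$ is accepted with probability at most $1/4+\delta$.

Change the world to $W_i$ and move the mass of $z_i$ to $z_0$. Now $\alpha_i$ is accepted with probability at least $1-\delta$. The two samples are at total variation distance at most $4\epsilon m/K$, so $4\epsilon m/K\ge1/2$. □

COROLLARY 5.2. *Fix $\mathcal F$, $\mathcal Q$ and $\delta$. As $\epsilon\to0$, the complexity $m(\epsilon,\delta)$ is $\Theta(1/\epsilon)$ if $\sigma$ is finite, $\Theta(\log(1/\epsilon)/\epsilon)$ if $d$ is finite and $\sigma$ is not, and infinite otherwise.*

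PROOF. Subsets of stars are stars, so infinite $\sigma$ gives $\tau(\epsilon)\ge\lfloor1/\epsilon\rfloor$. Now use Theorems 3.1 and 5.1 together with (1). □

Consider DNF worlds with at most $n$ terms, and Horn queries. Here $d\le\log|\mathcal F|=O(n^2)$. However, the assignments of weight $\lfloor n/2\rfloor$ form a star. Indeed, $\bigvee_{i:z_i=1}\overline{x_i}$ is both a world and a query, and it excludes only $z$ among them. From examples alone, two-stage reasoning thus needs $2^{\Omega(n)}$ examples, while credulous reasoning needs polynomially many.

Khardon and Roth obtain a two-stage reasoner for this problem by using membership queries. For other problems no oracle closes the gap.

THEOREM 5.3. *For each $n\ge2$ there is a problem over $\{0,1\}^n$ with $d=1$ such that every two-stage reasoner with $m$ examples and $b$ bits of advice has $nm+b=\Omega(2^n)$.*

PROOF. The worlds are the functions with exactly $2^{n-1}+1$ models. The queries are *true*, the clauses falsified by a single assignment, and all functions with at most $2^{n-1}$ models. No entailment labels two points 0, so $d=1$.

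Let $D$ be uniform on $W$. A correct theory $h$ entails every clause in $\mathcal Q$ that $W$ entails, so $h\subseteq W$. If $h\ne W$, then $h$ is itself an accepted query, so $D(W\setminus h)\le\epsilon$. In either case $|h|\ge2^{n-2}$.

A fixed set of this size is contained in at most a $(3/4)^{2^{n-2}}$ fraction of the worlds. For fixed coins the reasoner has at most $2^{(n+1)m+b}$ possible outputs. Averaging over a uniformly random world gives the bound. □

## 6. The Relation between L2R and Interpolation

An *interpolant* of an entailment $(W,\alpha)$ is a function $h$ with $W\models h\models\alpha$. The least upper bounds used by Khardon and Roth are interpolants. We show that, up to polynomial factors, interpolants account for every feasible case.

THEOREM 6.1. *For a sequence of problems over $\{0,1\}^n$, the following are equivalent.*

(1) *The entailment dimension is polynomial in $n$.*

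(2) *L2R is possible with $\mathrm{poly}(n)\log(1/(\epsilon\delta))/\epsilon$ examples.*

(3) *For $\epsilon=\delta=1/16$, L2R is possible with polynomially many examples and bits of advice.*

(4) *Two parties holding $W$ and $\alpha$ can decide $W\models\alpha$ deterministically with polynomial communication.*

(5) *Some class of $2^{\mathrm{poly}(n)}$ functions contains an interpolant of every entailment.*

*If $\mathcal Q$ is closed under conjunction, they are also equivalent to:*

(6) *Worlds can be encoded by knowledge bases of polynomially many bits that determine the exact answer to every query.*

PROOF. Theorem 3.1 gives (1) ⇒ (2), which implies (3). Lemma 4.1.2 gives (3) ⇒ (1).

For (1) ⇒ (4) we use the halving argument of Alon et al. [2021]. For a set $C$ of entailments, let $s(C)$ be the number of sets shattered using members of $C$. Then $s(C)\le2^{d(n+1)}$, and $s(C)\ge1$ if $C$ is nonempty. Let $C_{x,y}$ consist of the members that label $x$ by $y$. Sets shattered by $C_{x,0}$ or $C_{x,1}$ omit $x$, and if both shatter $Z$, then $C$ shatters $Z\cup\{x\}$. Hence $s(C)\ge s(C_{x,0})+s(C_{x,1})$.

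The parties start with the set $C$ of all entailments. In each round, let $h(x)$ be the label $y$ maximizing $s(C_{x,y})$, with ties broken toward 0. If there is an $x\in W\setminus h$, the first party announces $(x,1)$. Otherwise, if there is an $x\in h\setminus\alpha$, the second party announces $(x,0)$. If there is neither, then $W\models h\models\alpha$ and they answer "yes".

An announcement $(x,y)$ replaces $C$ by $C_{x,y}$, which at least halves $s(C)$. If $C$ becomes empty they answer "no". This is right, because a true entailment $(W,\alpha)$ is never removed. The protocol uses $O(dn^2)$ bits.

For (4) ⇒ (5), the inputs that share an accepting transcript form a rectangle, and the union of its worlds is an interpolant of all its pairs. For (5) ⇒ (1), a class of interpolants shatters every shattered set, so it has at least $2^d$ members.

Finally, suppose $\mathcal Q$ is closed under conjunction. The conjunction $W_{lub}$ of all queries entailed by $W$ is then a query. An interpolant of $(W,W_{lub})$ entails the same queries as $W$, so (5) ⇒ (6). Giving the knowledge base as advice shows (6) ⇒ (3). □

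For languages closed under conjunction, therefore, allowing errors on unfair queries reduces the required size of the knowledge base by at most a polynomial amount.

## 7. Efficient Learning to Reason

A reasoner is now called *efficient* if its number of examples is polynomial in $n$, $1/\epsilon$ and $1/\delta$, and its time per query is polynomial in these and in the length of the query. The number of examples may not depend on that length.

### 7.1. Two Tractable Cases

THEOREM 7.1.1. *Each of the following problems has an efficient reasoner using $O((n\log(1/\epsilon)+\log(1/\delta))/\epsilon)$ examples.*

(i) *The worlds are the linear threshold functions, and the queries are all CNF formulas.*

(ii) *A world is the set of bases of a matroid on $n$ elements. A query is the complement of the set of bases of a matroid $M$, given by an independence oracle.*

*In* (i), *two-stage reasoners need $\Omega(2^n/\epsilon)$ examples. In* (ii), *both classes have VC dimension $2^{\Omega(n)}$.*

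PROOF. In (i), $d\le n+1$. *Credulous* must look for $a\in\mathbb R^n$ and a threshold $\theta$ such that $a\cdot x\ge\theta$ on $S$, and $a\cdot x\le\theta-1$ on the subcube falsifying each clause. Introduce variables $u_i$ with $u_i\ge a_i$ and $u_i\ge0$. The condition for a subcube becomes
$$\sum_{i\text{ fixed to }1}a_i+\sum_{i\text{ free}}u_i\le\theta-1,$$
so the search is a linear program. Every clause is a threshold function, so the whole cube is a star, and Theorem 5.1 gives the lower bound.

In (ii), we use the theorem of Edmonds [1970] that the intersection of two matroid base polytopes is the convex hull of the common bases. If the world shares no base with $M$, the two polytopes are disjoint. Every entailment therefore has a threshold function as an interpolant.

Run *Credulous* with threshold functions as the candidate worlds. It accepts every entailed query, and Lemma 3.2 applies with dimension at most $n+1$. Its test is whether the convex hull of $S$ misses the base polytope of $M$. Linear functions can be optimized over the Minkowski difference of these polytopes by the greedy algorithm and a scan of $S$. The test is thus polynomial, by the equivalence of optimization and separation [Grötschel et al. 1988].

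There are $2^{2^{\Omega(n)}}$ matroids on $n$ elements [Knuth 1974], and Sauer's lemma gives the last claim. □

### 7.2. Efficient L2R Implies L2C

Khardon and Roth showed that exact L2R for all clauses implies exact L2C, and observed that sampling defeats this implication in the PAC setting. It returns once queries may be longer than the sample. The hybrid argument below follows Vadhan's [2017] reduction from learning to refutation.

THEOREM 7.2.1. *Suppose that from each assignment $z$ one can compute in polynomial time a query $\alpha_z$ that is false at $z$ and is entailed by every $W\in\mathcal F$ with $z\notin W$. Suppose that $\mathcal Q$ contains all conjunctions of these queries. If $(\mathcal F,\mathcal Q)$ has an efficient reasoner, then $\mathcal F$ is PAC learnable in polynomial time.*

PROOF. Let the reasoner use $m$ examples for $\epsilon=\delta=1/16$. Fix a target $W$ and a distribution, and let $D_1$ and $D_0$ be its conditionals on positive and negative points. Draw a sequence $S$ of $2m$ points from $D_1$. Select $m$ positions independently and uniformly, and run the reasoner on the sequence $T$ of points at these positions. Let $A(u_1,\dots,u_m)$ be 1 if it rejects $\bigwedge_i\alpha_{u_i}$, and 0 otherwise.

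If the $u_i$ are drawn from $D_0$, the query is entailed. Given $S$, the sequence $T$ is a sample from the uniform distribution on $S$. Hence $\Pr[A=1]\le1/16$.

If the $u_i$ are drawn from $D_1$, write them over the first $m$ unselected positions of $S$. The resulting sequence $S'$ has distribution $D_1^{2m}$ whichever positions were selected, so it is independent of the selection. Given $S'$, the sequence $T$ is therefore a sample from the uniform distribution on $S'$. Under that distribution the query is false with probability at least $1/2$. Correctness holds for all queries at once, so $\Pr[A=1]\ge15/16$.

Choose $j$ uniformly from $\{1,\dots,m\}$. Draw $u_i$ from $D_1$ for $i<j$ and from $D_0$ for $i>j$, and put $g(z)=A(u_1,\dots,u_{j-1},z,u_{j+1},\dots,u_m)$. By telescoping, the gap $D_1(g=1)-D_0(g=1)$ has expectation at least $7/(8m)$. It is thus at least $1/(2m)$ with probability at least $3/(8m)$.

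If one label has probability more than $1/2+1/(8m)$, a constant hypothesis has advantage $1/(8m)$. Otherwise $D_0$ and $D_1$ are easy to sample, and a function $g$ with the above gap has advantage at least $1/(8m)$. Testing the two constants and polynomially many functions $g$ gives a weak learner for every distribution. By the boosting theorem of Schapire [1990], this yields a polynomial time PAC learner. □

For CNF queries the hypothesis of the theorem holds for every $\mathcal F$, with $\alpha_z$ the clause falsified only by $z$. For Horn queries and DNF worlds with negative literals only, take $\alpha_z=\bigvee_{i:z_i=1}\overline{x_i}$. Learning these worlds is as hard as learning DNF [Kearns et al. 1987], which is intractable if local pseudorandom generators with arbitrary polynomial stretch exist [Daniely and Vardi 2021]. Under this assumption, the membership queries in Theorem 6.5.2.2 of Khardon and Roth are needed for efficiency, although the examples already contain enough information.

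## 8. Conclusions

We have determined the number of examples needed to Learn to Reason for every class of worlds and every class of queries. Up to constant factors, the agent can discard its negative examples and reason credulously from the positive ones. Theorems 5.1 and 5.3 give an unconditional reason to study learning and reasoning together: committing to any theory before the query arrives can cost exponentially more.

The computational question remains open. Theorem 7.1.1 obtains efficient reasoners from interpolants that can be found by convex programming, and Theorem 7.2.1 gives a necessary condition. We do not know a characterization of the problems that admit efficient reasoners.
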